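# Beyond asymptotic normality for Bernstein robust regression: tail expansions of every order with a sharp boundary remainder

Claude

*Autonomous unpublished manuscript*

**Abstract:** Semmar, Fetitah, Attouch, Khardani and Almanjahie established pointwise asymptotic normality of a Bernstein polynomial M-estimator of regression on $[0,1]$. For the same estimator, we prove a finite-sample expansion of every order for the tail probabilities, with a bound on the relative error. It holds at every point of the closed $d$-dimensional simplex. We assume independent observations, locally balanced expected cell counts, and a bounded monotone score that is locally nondegenerate in both signs. No smoothness or Cramér condition is needed. The cost of omitting Cramér's condition is a term exponentially small in $\min(m,\kappa^2)$, where $m$ is the order of the estimator and $\kappa$ is a rescaled distance to the nearest vertex. A univariate median example shows that both exponents are optimal up to constant factors. For smooth i.i.d. models we deduce asymptotic normality on the closed simplex, the second-order term on $[0,1]$, and coverage error bounds for self-normalized confidence sets.

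**Keywords:** nonparametric regression; Bernstein polynomial; robust estimation; asymptotic normality; saddlepoint expansion; boundary layer

**Mathematics Subject Classification:** 62G08, 62G35, 62E17, 60F10

## 1. Introduction

Nonparametric regression describes how a response $Y$ depends on a covariate $X$ without prescribing the form of the dependence. When outliers may occur, the conditional mean is often replaced by the root $\theta_x$ of

$$r(x,t):=\mathbb E[\rho(Y-t)\mid X=x]=0,$$

where $\rho$ is a bounded monotone score. The idea is due to Huber [1]. Kernel and local linear versions were studied by Härdle [2] and by Fan, Hu and Truong [3].

On a bounded domain, Bernstein polynomials are an alternative to kernels. Vitale [4] used them for densities and Tenbusch [5] for regression. Leblanc [6] and Ouimet [7, 8] developed the first-order theory for densities and distribution functions near the boundary and on the simplex. Janssen, Swanepoel and Veraverbeke [9] treated a copula-based Bernstein estimator of regression quantiles.

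The closest work is that of Semmar et al. [10], who combined Bernstein weights with a robust score. Their main result, Theorem 3.3, gives a normal limit at a fixed point of $[0,1]$. It assumes i.i.d. data with a smooth joint density, a differentiable score and an order $m=o(n)$, and it gives no error bound. The simplex is left there for future work.

Finer approximations are known for other estimators. Hall [11] and Calonico, Cattaneo and Farrell [12] give Edgeworth expansions for kernel and local polynomial estimators. Joutard [13] gives sharp large deviations for kernel estimators, and Daniels [14] gives saddlepoint formulas for monotone estimating equations. Relative error bounds for the leading saddlepoint formula need no smoothness; see Niu et al. [15] and the references there.

Expansions of higher order usually rely on Cramér's condition, or on a continuous design passed through a nonconstant kernel. Bernstein weights are constant on cells. With a quantile score or a discrete response, the estimating function is therefore discrete for every design, and at an endpoint it can be a lattice variable. Unequal weights are known to weaken lattice effects (Albers, Bickel and van Zwet [16]; Decrouez and Hall [17]). We determine to what extent Bernstein weights do so.

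Our main result, Theorem 3.1, assumes only independence, locally balanced cell counts and a bounded, monotone, nondegenerate score (H1–H3 below). With $N$ the effective sample size, it approximates the tails of the estimator, for any $p$, with relative error

$$O\Big(N^{-p/2}+\frac{1+|u|}{\sqrt N}\,e^{-c\min(m,\kappa^2)}\Big).$$

Here $u$ is the standardized deviation. It may be of order $\sqrt N$, so large deviations are included. Theorem 4.1 shows, for $d=1$, that both $m$ and $\kappa^2$ are needed in the exponent. It also gives the exact correction for a conditional median in a layer of width $(nm)^{-1/2}$ at an endpoint, much thinner than the usual boundary region of width $1/m$. The theorem of [10] is recovered and extended in Corollary 3.1.

Reducing a monotone M-estimator to a sum [1, 14] and applying an Edgeworth expansion after exponential tilting [18] are classical steps. The new ingredient is Lemma A.2, which counts small multinomial weights uniformly over the simplex. Its use resembles Orey's [19] use of small jumps to prove smoothness of infinitely divisible laws.

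Section 2 defines the estimator and Section 3 states the main results. Section 4 treats the median example, Section 5 treats confidence sets, and the Appendix contains the proofs.

## 2. Robust estimation with Bernstein polynomials on the simplex

Let $\mathbb S_d=\{x\in[0,1]^d:x_1+\dots+x_d\le1\}$, and let $(X_i,Y_i)$, $1\le i\le n$, be independent pairs in $\mathbb S_d\times\mathbb R$. Fix $x\in\mathbb S_d$ and put $x_0=1-x_1-\dots-x_d$. For nonnegative integers $k=(k_0,\dots,k_d)$ with sum $m-1$, set

$$B_k=(m-1)!\prod_{j=0}^d\frac{x_j^{k_j}}{k_j!},\qquad w_k=\frac{B_k}{\max_lB_l},\qquad I_k=\mathbb S_d\cap\prod_{j=1}^d\Big(\frac{k_j}m,\frac{k_j+1}m\Big].$$

Let $w(v)=w_k$ for $v\in I_k$, and $w(v)=0$ if $v$ lies in no cell. The estimator is

$$\widehat\theta_x=\inf\{t:S(t)\le0\}\in[-\infty,\infty],\qquad S(t)=\sum_{i=1}^nw(X_i)\rho(Y_i-t).$$

If $\rho$ is nondecreasing and left-continuous, then $S$ is nonincreasing and right-continuous. Hence

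$$\{\widehat\theta_x\le t\}=\{S(t)\le0\}.\tag{2.1}$$

Let $\mu_j=(m-1)x_j$, with ordered values $\mu_{(0)}\ge\dots\ge\mu_{(d)}$. We use the notation

$$D=\prod_{j=1}^d(1+\mu_{(j)})^{1/2},\quad N=\frac{nD}{m^d},\quad\lambda=1\wedge\mu_{(1)},\quad\kappa=\lambda\sqrt N,\quad W_j=\sum_kB_k^j.$$

For $d=1$ we have $N\asymp n\{\sqrt{x(1-x)/m}+1/m\}$, and $\kappa\asymp x\sqrt{nm}$ when $x\le1/m$.

Write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\mathrm{He}_l=(-1)^l\phi^{(l)}/\phi$. Given standardized cumulants $\gamma_3,\gamma_4,\dots$, the $p$-term Edgeworth density is

$$e_p(y)=\phi(y)\sum\mathrm{He}_{3l_3+4l_4+\cdots}(y)\prod_{j\ge3}\frac1{l_j!}\Big(\frac{\gamma_j}{j!}\Big)^{l_j}.\tag{2.2}$$

The sum is over integers $l_j\ge0$ with $\sum_j(j-2)l_j\le p-1$. In particular $e_1=\phi$.

**Remark 2.1.** *For $d=1$ this is the estimator of [10]. It is introduced there as a minimizer, but $\rho$ is assumed monotone and the proofs use the root equation. We follow the proofs. Likewise, we read part (ii) of their Theorem 3.3 for $x\in\{0,1\}$, the case treated in its proof.*

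## 3. Assumptions and main results

Fix $b\in(0,1)$ and an integer $p\ge1$. Unless stated otherwise, the positive constants $c$, $C$, $m_0$ and those implied by $O$ and $\asymp$ depend only on $b,d,p$. **All results are for $m\ge m_0$ and $N\ge1$.** Let

$$\mathcal U=\Big\{k:\max_{0\le j\le d}|k_j-\mu_j|\le bm\Big\},\qquad\nu_k=\sum_{i=1}^n\mathbb P(X_i\in I_k).$$

For a level $t\in\mathbb R$, we assume the following.

**H1:** $\rho$ is nondecreasing and left-continuous, and $|\rho|\le1$.

**H2:** $\nu_k\le b^{-1}nm^{-d}$ for all $k$, and $\nu_k\ge b\,nm^{-d}$ for $k\in\mathcal U$.

**H3:** For both signs, $\mathbb P(\pm\rho(Y_i-t)\ge b\mid X_i\in I_k)\ge b$ whenever $k\in\mathcal U$ and $\mathbb P(X_i\in I_k)>0$.

After scaling, H1 covers the Huber and quantile scores. Cell volumes lie between $m^{-d}/d!$ and $m^{-d}$, so H2 holds for a bounded design density that is bounded below near $x$. It also allows fixed designs. H3 keeps $t$ inside the range of the responses near $x$, and these may be discrete.

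The next assumption is Cramér's condition. It is imposed only where mentioned.

**H4:** For the same $i$ and $k$, $|\mathbb E[e^{\mathrm is\rho(Y_i-t)}\mid X_i\in I_k]|\le1-b$ for all $|s|\ge1$.

**Proposition 3.1.** *Under H1–H3, $\operatorname{Var}S(t)\asymp N$. If $e_p$ is built from the standardized cumulants of $S(t)$, then*

$$\sup_y\Big|\mathbb P\Big(\frac{S(t)-\mathbb ES(t)}{\sqrt{\operatorname{Var}S(t)}}\le y\Big)-\int_{-\infty}^ye_p\Big|\le C\big\{N^{-p/2}+N^{-1/2}e^{-c(m\wedge\kappa^2)}\big\}.$$

*If H4 also holds, the second term can be omitted.*

Let $K(s)=\log\mathbb Ee^{sS(t)}$. We show below that $K$ has a unique minimizer $\hat s$. Put $u=\hat s\sqrt{K''(\hat s)}$, and let $\tilde e_p$ be (2.2) with $\gamma_j=K^{(j)}(\hat s)/K''(\hat s)^{j/2}$. Define the tail probability and its approximation by

$$Q=\mathbb P(\widehat\theta_x>t),\quad Q_p=e^{K(\hat s)}\int_0^\infty e^{-uy}\tilde e_p(y)\,dy\qquad\text{if }\mathbb ES(t)\le0,$$

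$$Q=\mathbb P(\widehat\theta_x\le t),\quad Q_p=e^{K(\hat s)}\int_{-\infty}^0e^{-uy}\tilde e_p(y)\,dy\qquad\text{if }\mathbb ES(t)>0.$$

In both cases $Q_1=e^{K(\hat s)+u^2/2}\Phi(-|u|)$.

**Theorem 3.1.** *Let $x\in\mathbb S_d$ and $t\in\mathbb R$ satisfy H1–H3. Then $\hat s$ exists and is unique, $|u|\le C\sqrt N$, $|Q_p/Q_1-1|\le CN^{-1/2}$, and*

$$|Q-Q_p|\le C\,Q_1\Big\{N^{-p/2}+\frac{1+|u|}{\sqrt N}\,e^{-c(m\wedge\kappa^2)}\Big\}.\tag{3.1}$$

*If H4 also holds, the second term can be omitted.*

In particular, $Q=Q_p\{1+O(N^{-p/2})\}$ as $N\to\infty$ whenever $m\wedge\kappa^2\ge C\log N$. Under H4 this holds on the whole simplex, vertices included.

To obtain limits with explicit constants we add smoothness. For i.i.d. pairs, write $r_j(v,t)=\mathbb E[\rho^j(Y-t)\mid X=v]$, so that $r=r_1$.

**H5:** The pairs are i.i.d., and $X$ has a bounded density $f$ with $f(x)>0$. The functions $f$ and $r(\cdot,\theta_x)$ are $C^2$ near $x$, and $\partial_tr$ and $r_2$ are continuous near $(x,\theta_x)$. At that point, $r=0$, $\Gamma:=-\partial_tr>0$ and $\sigma^2:=r_2>0$.

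**H6:** $d=1$, H5 holds at every $x\in[0,1]$, and $x\mapsto\theta_x$ is continuous. Near its graph, $r$ and $r_2$ are $C^2$ and $r_3$ is continuous.

Under H5, constants may depend on the model and on $x$. Under H6 they depend only on the model. Put $(\alpha,\eta)=(1,\frac12)$ if $x_0>0$, and $(\alpha,\eta)=(\frac1{d!},\frac1{d+1})$ if $x_0=0$. With $q=f\,r(\cdot,\theta_x)$, define

$$N_x=\frac{\alpha nf(x)}{m^dW_2},\qquad\Delta(x)=\frac1{f(x)}\Big\{\sum_{j=1}^d(\eta-x_j)\partial_jq(x)+\frac12\sum_{j,l=1}^dx_j(\mathbb I_{\{j=l\}}-x_l)\partial_j\partial_lq(x)\Big\}.$$

Lemma A.1 gives $N_x\asymp N$.

**Corollary 3.1.** *Let H1 and H5 hold at a fixed $x\in\mathbb S_d$. If $N\to\infty$ and $N=O(m^2)$, then*

$$\sqrt{N_x}\Big(\widehat\theta_x-\theta_x-\frac{\Delta(x)}{m\Gamma}\Big)\xrightarrow{\mathcal D}\mathcal N\big(0,\sigma^2/\Gamma^2\big).$$

**Remark 3.1.** *For $d=1$, $W_2\sim\{4\pi mx(1-x)\}^{-1/2}$ on $(0,1)$ and $W_2=1$ at the endpoints (see [6]). The corollary therefore gives both limits of [10, Theorem 3.3]. At interior points it relaxes $m=o(n)$ to $m=o(n^2)$.*

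*The hypotheses of [10] imply H1 and H5 after rescaling $\rho$. Indeed, if $g$ is their joint density, $v\mapsto g(v,\cdot)$ is $L^1$-continuous by Scheffé's lemma. Hence $fr_2$ and $f\partial_tr=-\int\rho'(y)g(v,y+t)\,dy$ are jointly continuous. Since $Y$ has a conditional density, $\Gamma\ne0$ forces $\sigma>0$.*

The next result gives the leading error in this normal limit, uniformly up to the endpoints.

**Theorem 3.2.** *Assume H1 and H6, and let $\delta=N^{-1/2}+N^{1/2}/m$. As $\delta\to0$, uniformly in $x\in[0,1]$ and $z\in\mathbb R$,*

$$\begin{aligned}\mathbb P\Big(\frac{\Gamma\sqrt{N_x}}\sigma(\widehat\theta_x-\theta_x)\le z\Big)={}&\Phi(z)-\phi(z)\Big\{\frac{\sqrt{N_x}\,\Delta(x)}{\sigma m}+\frac{A_1(z^2-1)+A_2z^2}{\sqrt{N_x}}\Big\}\\&+o(\delta)+O\big(N^{-1/2}e^{-c\kappa^2}\big),\end{aligned}$$

*where, with all functions evaluated at $(x,\theta_x)$,*

$$A_1=\frac{W_3}{W_2^2}\,\frac{r_3}{6\sigma^3},\qquad A_2=\frac{\sigma\,\partial_t^2r}{2\Gamma^2}+\frac{\partial_tr_2}{2\sigma\Gamma}.$$

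Thus, under H6, the error of the centered normal approximation is $O(\delta)$. This is $O(n^{-1/3})$ at an interior point when $m\asymp n^{2/3}$, and $O(n^{-1/4})$ at an endpoint when $m\asymp n^{1/2}$.

## 4. Example: sharpness for the conditional median

Take $d=1$ and i.i.d. pairs, with $X$ uniform on $[0,1]$ and $Y$ uniform on $[-1,1]$, independent of $X$. Let $\rho(y)=1$ for $y>0$ and $\rho(y)=-1$ otherwise. Then H1–H3 hold with $b=1/4$ for $|t|\le1/2$. Define

$$\Theta(\kappa,z)=\sum_{j\ge1}\frac{\sin(2\pi j\kappa z)}{\pi j}\,e^{-2\pi^2j^2\kappa^2}.$$

**Theorem 4.1.** *In this model, for every $p\ge1$ and all sufficiently large $N$, the following hold.*

*i) If $x=1/2$, $t=0$ and $n$ is even, then $Q_p-Q\ge c\,2^{-m}N^{-1/2}$.*

*ii) If $0<x\le1/2$, $\kappa^2\le\log N$ and $t=z/\sqrt{N_x}$ with $0\le z\le1$, then*

$$Q_p-Q=N^{-1/2}\phi(z)\Theta(\kappa,z)+O(N^{-4/5}).\tag{4.1}$$

*If moreover $\kappa^2\le(\log N)/80$, then $\sup_{0\le z\le1}|Q_p-Q|\ge cN^{-1/2}e^{-2\pi^2\kappa^2}$.*

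In both parts $Q_1\asymp1$ and $u=O(1)$. So neither $m$ nor $\kappa^2$ can be replaced in the exponent of (3.1) by a function of it that grows faster than linearly. For $p\ge2$, accuracy $O(N^{-p/2})$ is guaranteed when $m\wedge\kappa^2\ge C\log N$, and it can fail when either $m$ or $\kappa^2$ is $o(\log N)$.

## 5. Application to confidence sets

Let $V(t)=\sum_iw^2(X_i)\rho^2(Y_i-t)$. For $z>0$, consider

$$\mathcal C_z=\big\{t:|S(t)|\le z\sqrt{V(t)}\big\}.$$

Computing this set requires no estimate of $f$ or $\Gamma$ and no smoothing of the score.

**Theorem 5.1.** *Let the pairs be i.i.d., let H1–H3 hold at $t=\theta_x$, and put $\beta=\mathbb ES(\theta_x)/\sqrt{\mathbb EV(\theta_x)}$. With $C$ depending also on $z$,*

$$\big|\mathbb P(\theta_x\in\mathcal C_z)-(2\Phi(z)-1)\big|\le C\big\{N^{-1}+\beta^2+N^{-1/2}e^{-c(m\wedge\kappa^2)}\big\}.$$

*Under H1 and H5 these assumptions hold, and $\beta=O(\sqrt N/m)$. At an interior point, $m\asymp n^{2/(d+2)}$ then gives coverage error $O(n^{-2/(d+2)})$.*

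Goldman and Kaplan [20] reach this order for conditional quantiles by interpolating order statistics. Theorem 5.1 gives it for any score satisfying H1 and H5.

## 6. Conclusions

For independent data, locally balanced designs and bounded, monotone, nondegenerate scores, the tails of the Bernstein M-estimator admit expansions of every order. Discreteness of the score costs only a term exponentially small in $m\wedge\kappa^2$, and the median example shows that this cost is unavoidable.

These results concern the distribution of the estimator and do not change its rate of convergence. Redescending scores, dependent data and a data-driven order $m$ are not covered.

## A. Appendix

Write $Z_i=\rho(Y_i-t)$, $\xi_i=w(X_i)Z_i$ and $S=\sum_i\xi_i$. Note that $N\le n$.

Until the end of Section A.2, the shape of the cells plays no role. We may therefore relabel the coordinates so that $\mu_0\ge\dots\ge\mu_d$. Put $h_j=(1+\mu_j)^{1/2}$ and $\pi_j(l)=e^{-\mu_j}\mu_j^l/l!$. We start with two lemmas on the weights.

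**Lemma A.1.** *We have*

$$\max_kB_k\asymp D^{-1},\qquad\sum_k\sqrt{w_k}\le CD,\qquad\sum_{k\notin\mathcal U}w_k\le CD/m,\qquad w_k\le Ch_1\pi_1(k_1).$$

*There is a set $\mathcal G\subset\mathcal U$ with $|\mathcal G|\asymp D$ on which $w_k\ge c$ and $\max_{0\le j\le d}|k_j-\mu_j|\le Ch_1$. In particular, $W_j\asymp D^{1-j}$ for $j=2,3$.*

*Proof.* Stirling's formula gives $\max_l\pi_j(l)\le C/h_j$. Since $h_0^2\ge m/(d+1)$,

$$B_k=\frac{(m-1)!\,e^{m-1}}{(m-1)^{m-1}}\prod_{j=0}^d\pi_j(k_j)\le C\prod_{j=1}^d\pi_j(k_j)\le\frac CD.$$

By Chebyshev's inequality, the box $\{|k_j-\mu_j|\le\sqrt{2d}\,h_j,\ 1\le j\le d\}$ has $B$-mass at least $1/2$. It contains at most $C_1D$ points. Let $\mathcal G$ consist of those with $B_k\ge1/(4C_1D)$. They carry mass at least $1/4$, so $|\mathcal G|\asymp D$ and $\max B_k\asymp1/D$. Since $|k_0-\mu_0|\le\sum_{j\ge1}|k_j-\mu_j|$, the set $\mathcal G$ has the stated properties for large $m$.

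We now have $w_k\le C\prod_{j\ge1}h_j\pi_j(k_j)\le Ch_1\pi_1(k_1)$. The Cauchy–Schwarz inequality with weights $1+(l-\mu_j)^2/h_j^2$ gives $\sum_l\sqrt{\pi_j(l)}\le C\sqrt{h_j}$. Hence $\sum_k\sqrt{w_k}\le CD$. Finally, $\sum_{k\notin\mathcal U}B_k\le C/m$ by Chebyshev's inequality. □

**Lemma A.2.** *There is $c_0>0$ such that, if $\lambda>0$ and $1\le s\le e^{c_0m}$, then*

$$\sum_{k\in\mathcal U:\ sw_k\le1}(sw_k)^2\ge\frac{cD\lambda^2}{\ell^2},\qquad\text{where }\ell=1+\frac{\log s}{\log(e/\lambda)}.$$

*Proof.* Put $h=h_1$ and $\Lambda=C_2(h\sqrt\ell+\ell)$. We first show that, for large $C_2$,

$$k_1-\mu_1\ge\Lambda\quad\Longrightarrow\quad w_k\le1/s.\tag{A.1}$$

If $\mu_1\ge1$, then $\ell=1+\log s$. For $l\ge\mu_1$ we have $l\log(l/\mu_1)-l+\mu_1\ge(l-\mu_1)^2/(2l)$. Lemma A.1 and Stirling's formula then give

$$w_k\le Ce^{-(k_1-\mu_1)^2/(2k_1)}\le Ce^{-C_2\ell/4}.$$

If $\mu_1<1$, then $w_k\le C\lambda^{k_1}/k_1!\le C(\lambda/e)^{k_1}\le C(es)^{-C_2}$. This proves (A.1).

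Enlarge $C_2$ so that $\Lambda\ge\lceil h\rceil+1$ and $\max_j|k_j-\mu_j|\le\Lambda$ on $\mathcal G$. Since $h^2\le m$ and $\ell\le1+c_0m$, taking $c_0$ small and $m_0$ large ensures $4\Lambda\le\min(bm,\mu_0/2)$.

Let $k^+$ be obtained from $k$ by lowering $k_0$ and raising $k_1$ by one. Starting from a point of $\mathcal G$, take $\lfloor3\Lambda\rfloor$ such steps. All points of this path satisfy $\max_j|k_j-\mu_j|\le4\Lambda$, so they lie in $\mathcal U$. Along the path,

$$\frac{w_k}{w_{k^+}}=\frac{\mu_0}{k_0}\cdot\frac{k_1+1}{\mu_1}\le\Big(1+\frac{8\Lambda}{\mu_0}\Big)\Big(1+\frac{5\Lambda}{\mu_1}\Big)\le1+\frac{18\Lambda}{\mu_1}\le1+\frac{CA}h,$$

where $A=\ell/\lambda\ge1$. The last step uses $\mu_1\ge\lambda h^2/2$.

Consider the longest final segment of the path on which $w_k\le1/s$. By (A.1), it has at least $\Lambda-1\ge\lceil h\rceil$ points. Either it is preceded by a point with $sw_k>1$, or it begins in $\mathcal G$, where $sw_k\ge c$. In both cases its $i$-th point satisfies $sw_k\ge c(1+CA/h)^{-i}$. The path therefore contributes at least

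$$c\sum_{i=1}^{\lceil h\rceil}(1+CA/h)^{-2i}\ge\frac{ch}{A^2}.$$

To see this, keep the first $\lfloor h/A\rfloor$ terms if $A\le h$, and the first term if $A>h$.

Paths with different $(k_2,\dots,k_d)$ are disjoint. At most $Ch$ points of $\mathcal G$ share these coordinates, so there are at least $cD/h$ disjoint paths. (For $d=1$, $D=h$ and one path suffices.) Adding their contributions proves the lemma. □

### A.1. Proof of Proposition 3.1

The proof uses only that the pairs $(X_i,Z_i)$ are independent, that $|Z_i|\le1$, and that H2 and H3 hold for them.

*Step 1: the characteristic function.* Let $\chi(s)=\mathbb Ee^{\mathrm isS}$ and

$$g_k(s)=\sum_i\mathbb P(X_i\in I_k)\big\{1-|\mathbb E[e^{\mathrm isZ_i}\mid X_i\in I_k]|^2\big\}.$$

Conditioning each $X_i$ on its cell and using $|\zeta|\le1-(1-|\zeta|^2)/2$, we obtain

$$|\chi(s)|\le\exp\Big\{-\frac12\sum_kg_k(sw_k)\Big\}.\tag{A.2}$$

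The expression in braces in $g_k$ equals $\mathbb E[1-\cos s(Z-Z')]$, where $Z,Z'$ are independent with the conditional law of $Z_i$. For $k\in\mathcal U$, H3 gives $\mathbb E(Z-Z')^2\ge8b^4$. By conditioning on cells and using Lemma A.1, this yields $\operatorname{Var}S\asymp N$.

Since $1-\cos y\ge y^2/3$ for $|y|\le2$, we also get

$$g_k(s)\ge c(N/D)s^2\qquad(k\in\mathcal U,\ |s|\le1).\tag{A.3}$$

Lemmas A.1 and A.2 now give

$$|\chi(s)|\le e^{-cNs^2}\quad(|s|\le1),\qquad|\chi(s)|\le e^{-c\kappa^2/\ell^2}\quad(1\le s\le e^{c_0m},\ \lambda>0).\tag{A.4}$$

*Step 2: low frequencies.* For complex $|s|\le1/4$ we have $|\mathbb Ee^{s\xi_i}-1|\le\mathbb E|\xi_i|/2$. Thus $K$ is analytic on this disc, and $|K(s)|\le\sum_k\nu_kw_k\le CN$. Cauchy's inequalities give, with $C$ independent of $j$,

$$|\gamma_j|/j!\le C(C/\sqrt N)^{j-2}.\tag{A.5}$$

Let $0<y\le c_1\sqrt N$ with $c_1$ small. The function

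$$G(\zeta)=\exp\Big\{\sum_{j\ge3}\gamma_j(\mathrm iy)^j\zeta^{j-2}/j!\Big\}$$

is analytic for $|\zeta|\le2c_1\sqrt N/y$, and its exponent has modulus at most $y^2/4$ there. The standardized sum has characteristic function $\varphi(y)=e^{-y^2/2}G(1)$. Replacing $G$ by its Taylor polynomial of degree $p-1$ gives the Fourier transform $\hat e_p(y)$. Cauchy's inequalities for $G-1$ therefore yield

$$|\varphi(y)-\hat e_p(y)|\le CN^{-p/2}y^{p+2}e^{-y^2/4}.$$

Let $\mathcal R$ be the supremum in the proposition. Esseen's smoothing inequality [21, Section XVI.3] states that, for every $T'>0$,

$$\mathcal R\le\frac2\pi\int_0^{T'}|\varphi(y)-\hat e_p(y)|\frac{dy}y+\frac{24\sup|e_p|}{\pi T'}.$$

Take $T'=T\sqrt{\operatorname{Var}S}$ with $T\ge1$. By the preceding estimate, the first bound in (A.4) and the Gaussian decay of $\hat e_p$,

$$\mathcal R\le C\Big\{N^{-p/2}+\int_1^T|\chi(s)|\frac{ds}s+\frac1{T\sqrt N}\Big\}.\tag{A.6}$$

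*Step 3: choice of $T$.* The choice $T=1$ proves the result when $\kappa\le1$ or $N$ is bounded. Assume now that $\kappa\ge1$ and that $N$ is large. Let $C_3$ be a large constant.

Suppose first that $\kappa^2\ge C_3\log N$. Take $T=\min(N^p,e^{c_0m})$ and $s\in[1,T]$. If $\lambda\le N^{-1/4}$, then $\ell\le1+4p$. Otherwise $\kappa^2/\ell^2\ge\sqrt N/(1+p\log N)^2$. In both cases (A.4) gives $|\chi(s)|\le N^{-p}$. Hence

$$\mathcal R\le C(N^{-p/2}+N^{-1/2}e^{-c_0m}).$$

Suppose next that $\kappa^2<C_3\log N$. Then $\lambda=\mu_1\le1/(4d)$ and $D\asymp1$. The index $k^*=(m-1,0,\dots,0)$ has $B_{k^*}\ge1-d\lambda\ge3/4$, so $w_{k^*}=1$. Its neighbor $(k^*)^+$ has weight $\omega=\lambda/x_0\in[\lambda,2\lambda]$. Both indices lie in $\mathcal U$.

Take $T=1/\omega$. By (A.2) and (A.3),

$$|\chi(s)|\le\chi_0(s)e^{-c\kappa^2s^2}\quad(1\le s\le T),\qquad\chi_0=e^{-g_{k^*}/2}.$$

The function $\chi_0$ is positive and is the characteristic function of a compound Poisson law. The triangle function $(1-|s|)_+$ has a nonnegative Fourier transform. So, for every $j$,

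$$\int_j^{j+1}\chi_0\le2\int(1-|s|)_+\chi_0(j+\tfrac12+s)\,ds\le2\int(1-|s|)_+\chi_0(s)\,ds\le\frac C{\sqrt N},$$

where the last step uses (A.3). The integral in (A.6) is thus at most

$$CN^{-1/2}\sum_{j\ge1}e^{-c\kappa^2j^2}\le CN^{-1/2}e^{-c\kappa^2}.$$

Also $1/T\le2\kappa N^{-1/2}\le2\kappa e^{-\kappa^2/(2C_3)}\le Ce^{-c\kappa^2}$. This proves the stated bound.

Finally, under H4, combining H4 with (A.3) gives $g_k(sw_k)\ge cN/D$ for $k\in\mathcal G$ and all $s\ge1$. Then $|\chi(s)|\le e^{-cN}$, and $T=N^p$ gives $\mathcal R\le CN^{-p/2}$. □

### A.2. Proof of Theorem 3.1

We first bound the saddlepoint. For $s>0$, Jensen's inequality gives

$$K(s)\ge\sum_{i,k}\mathbb P(X_i\in I_k)\log\mathbb E[e^{sw_kZ_i}\mid X_i\in I_k].$$

Put $L=\log(1/b)$. Each logarithm is at least $-sw_k$. For $k\in\mathcal U$ it is also at least $sbw_k-L$ by H3, and hence at least $-\min(sw_k,L)\ge-\sqrt{sLw_k}$. Use these three bounds outside $\mathcal U$, on $\mathcal G$, and on $\mathcal U\setminus\mathcal G$, respectively. Lemma A.1 gives

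$$K(s)\ge N\{cs-C-C\sqrt s-Cs/m\}.$$

The same bound holds for $K(-s)$. For large $m_0$, it follows that $K(\pm C_4)>0=K(0)$ for some constant $C_4$. Since $K$ is strictly convex, it has a unique minimizer, and $|\hat s|\le C_4$.

Now reweight the law of each pair by $e^{\hat s\xi_i}/\mathbb Ee^{\hat s\xi_i}\in[e^{-2C_4},e^{2C_4}]$. The pairs remain independent, and H2 and H3 hold with a smaller constant $b$. So does H4 if it was assumed, by the cosine representation in Step 1. Under the new law, $S$ has mean $0$, variance $K''(\hat s)\asymp N$ and cumulants $K^{(j)}(\hat s)$. In particular $|u|\le C\sqrt N$.

Suppose $\mathbb ES\le0$, so that $u\ge0$. Let $\widetilde F$ be the distribution function of $S/\sqrt{K''(\hat s)}$ under the new law. By (2.1),

$$Q=e^{K(\hat s)}\int_{(0,\infty)}e^{-uy}\,d\widetilde F(y).$$

The function $e^{-uy}\mathbb I_{\{y>0\}}$ is a mixture of indicators of intervals. Proposition 3.1 with $p+1$ terms therefore gives

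$$|Q-Q_{p+1}|\le Ce^{K(\hat s)}\big\{N^{-(p+1)/2}+N^{-1/2}e^{-c(m\wedge\kappa^2)}\big\},$$

without the second term under H4.

We have $Q_1\asymp e^{K(\hat s)}/(1+u)$. By (A.5), $|\tilde e_{l+1}(y)-\tilde e_l(y)|\le CN^{-l/2}e^{-|y|}$ for $1\le l\le p$. Hence $|Q_{l+1}-Q_l|\le CN^{-l/2}Q_1$. Together with $1+u\le C\sqrt N$, these bounds prove the theorem. If $\mathbb ES>0$, the same argument applies on $(-\infty,0]$. □

### A.3. Proof of Corollary 3.1

H5 implies H2. If $|Z|\le1$, then

$$\mathbb P(\pm Z\ge b)\ge\mathbb EZ_\pm-b\ge\tfrac12(\mathbb EZ^2-|\mathbb EZ|)-b.$$

So H5 also implies H3, with a single $b$, for all $t$ near $\theta_x$.

If $x_0>0$, the cells with $k_0\ge d-1$ are full cubes, and the others have total $B$-mass $O(e^{-cm})$. If $x_0=0$, only cells with $k_0=0$ have weight, and they are simplices. Apart from the exceptional cells, $I_k$ thus has volume $\alpha m^{-d}$ and centroid $((k_j+\eta)/m)_{1\le j\le d}$. For $d=1$ there are no exceptional cells.

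For $j=1,2,3$, choose $k$ with probability $B_k^j/W_j$, and let $U_j$ be uniform on $I_k$. Define $a_j$ by

$$n\mathbb E\xi_1^j=(\max_lB_l)^{-j}\,\alpha nm^{-d}f(x)W_j\,a_j.$$

Lemma A.1 gives $B_k^j/W_j\le CB_k$, so

$$a_j=\mathbb E[f(U_j)r_j(U_j,t)]/f(x)+O(e^{-cm}).$$

The multinomial moments give $\mathbb E\|U_j-x\|^4=O(m^{-2})$ and

$$\mathbb E(U_1-x)_j=\frac{\eta-x_j}m+O(m^{-2}),\qquad\mathbb E(U_1-x)_j(U_1-x)_l=\frac{x_j(\mathbb I_{\{j=l\}}-x_l)}m+O(m^{-2}).$$

By (2.1), $\mathbb P(\widehat\theta_x\le t)$ is the distribution function of the standardized sum at

$$y=\frac{-\mathbb ES}{\sqrt{\operatorname{Var}S}}=\frac{y_0}{\sqrt{1-y_0^2/n}},\qquad y_0=-\sqrt{N_x}\,\frac{a_1}{\sqrt{a_2}}.\tag{A.7}$$

Take $t=\theta_x+\tau$ with $\tau=\sigma z/(\Gamma\sqrt{N_x})$ and $z$ bounded. Taylor's formula gives

$$a_1=-\Gamma\tau+\Delta(x)/m+o(|\tau|+1/m),\qquad a_2=\sigma^2+o(1).\tag{A.8}$$

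Thus $y=z-\sqrt{N_x}\Delta(x)/(\sigma m)+o(1)$, and the shift is bounded. Proposition 3.1 with $p=1$ completes the proof. □

### A.4. Proof of Theorem 3.2

We keep the notation of Section A.3. By compactness, all its bounds are now uniform in $x$. Index the cells by $k=k_1$ and put $M=m-1$.

We first show that $\mathbb EU_2-x=O(1/m)$. This is clear at the endpoints. For $0<x<1$, square the identity $(k+1)(1-x)B_{k+1}=(M-k)xB_k$ and sum over $k$. This gives

$$2Mx(1-x)\sum_k(k-Mx)B_k^2=-(1-2x)\sum_k(k-Mx)^2B_k^2.$$

The right side is $O(W_2Mx(1-x))$ because $B_k^2\le CW_2B_k$. The claim follows.

Let $|z|\le\delta^{-1/4}$. Then $\tau=O(\delta|z|)\to0$ and $1/m\le\delta^2$. Taylor's formula gives

$$a_1=-\Gamma\tau+\tfrac12\tau^2\partial_t^2r+\Delta(x)/m+o(\tau^2+1/m),$$

$$a_2=\sigma^2+\tau\,\partial_tr_2+O(\tau^2+1/m),\qquad a_3=r_3+o(1).$$

Substituting in (A.7) and using $n\ge N$, we get

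$$y=z-\frac{\sqrt{N_x}\Delta(x)}{\sigma m}-\frac{A_2z^2}{\sqrt{N_x}}+o(\delta)(1+z^2).$$

The third cumulant of $S$ is $n\mathbb E\xi_1^3+O(N|\mathbb E\xi_1|)$, and $\mathbb E\xi_1\to0$. Hence $\gamma_3=6A_1/\sqrt{N_x}+o(\delta)$.

Proposition 3.1 with $p=2$ approximates the probability by $\Phi(y)-\gamma_3(y^2-1)\phi(y)/6$, with error $o(\delta)+O(N^{-1/2}e^{-c\kappa^2})$. Expand this expression about $z$. Since $(1+|z|)|y-z|\to0$, the Gaussian factor absorbs the powers of $z$ in the remainders. This proves the formula for $|z|\le\delta^{-1/4}$.

For larger $|z|$, monotonicity of the distribution function shows that both sides are within the stated error of $0$ or $1$. □

### A.5. Proof of Theorem 4.1

*i)* The sum $S$ is symmetric, so $\hat s=0$ and $\tilde e_p$ is even. Hence $Q_p=1/2$ and $Q_p-Q=\mathbb P(S=0)/2$.

Let $S'$ be the sum of the first $n/2$ terms. By symmetry, $\mathbb P(S=0)=\sum_y\mathbb P(S'=y)^2$. The variable $S'$ takes values in $J^{-1}\mathbb Z$, where $J=\max_k\binom{m-1}k\le2^m$. By Chebyshev's inequality, at least half of its mass lies on at most $C2^m\sqrt N$ points. The Cauchy–Schwarz inequality gives the result.

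*ii)* We first compute $Q_p$. We have $K'(0)/\sqrt{K''(0)}=-z\{1+O(1/N)\}$ and $K'''(0)=O(Nt)=O(\sqrt N)$. Also $K^{(4)}=O(N)$ on $[-1/8,1/8]$. So $K'''(s)=O(\sqrt N)$ and $K''(s)=K''(0)+O(1)$ for $s=O(N^{-1/2})$.

It follows that $u=z+O(1/N)$ and $K(\hat s)=-z^2/2+O(1/N)$, and that every $\gamma_j$ in $\tilde e_p$ is $O(1/N)$. Therefore

$$Q_p=1-\Phi(z)+O(1/N).\tag{A.9}$$

We now compute $1-Q=\mathbb P(S\le0)$. Put $\nu=n/m$ and $\epsilon=N^{-2/5}$, and index the cells by $k=k_1$. Since $\lambda=(m-1)x=O(\epsilon)$, we have $w_0=1$, $w_1=\omega:=\lambda/(1-x)$ and $w_k\le\omega^k$. Consequently,

$$\nu=N(1+O(\epsilon)),\qquad\omega\sqrt\nu=\kappa(1+O(\epsilon)),\qquad t\sqrt\nu\,(1+\omega)=z+O(\epsilon^2).$$

Let $M$ now denote the number of observations in $I_0$. The event $\mathcal E=\{|M-\nu|\le\epsilon\nu\}$ fails with probability at most $2e^{-cN^{1/5}}$. Write $S=2H-M+R$, where $H$ counts the positive scores in $I_0$ and $R$ is the contribution of the other cells. Given $M$, these two variables are independent, and $H$ is binomial with parameters $M$ and $(1-t)/2$.

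On $\mathcal E$ and given $M$, the variable $R$ is a sum of i.i.d. terms bounded by $\omega$. It has mean $-t\nu\omega(1+O(\epsilon))$ and variance $\kappa^2(1+O(\epsilon))$. By the Berry–Esseen theorem,

$$\sup_y|\mathbb P(-R/\kappa\le y\mid M)-\Phi(y-z)|=O(\epsilon)\quad\text{on }\mathcal E.\tag{A.10}$$

Let $\operatorname{saw}(y)=\frac12-(y-\lfloor y\rfloor)$. We use Uspensky's theorem [22, Chapter VII]. If $H$ is binomial with success probability $a$ and variance $\varsigma^2\ge25$, and $\zeta=(y-\mathbb EH)/\varsigma$, then

$$\mathbb P(H\le y)=\Phi(\zeta)+\frac{\phi(\zeta)}\varsigma\Big\{\operatorname{saw}(y)+\frac{1-2a}6(1-\zeta^2)\Big\}+O(\varsigma^{-2}),$$

with an absolute constant. Apply this with $y=(M-R)/2$, so that $\zeta=(Mt-R)/\sqrt{M(1-t^2)}$. We obtain

$$\mathbb P(S\le0)=\mathbb E\Big[\Phi(\zeta)+\frac{2\phi(\zeta)}{\sqrt M}\operatorname{saw}\Big(\frac{M-R}2\Big);\,\mathcal E\Big]+O(1/N).$$

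On $\mathcal E$,

$$\mathbb E[\zeta-z\mid M]=\frac{t(M-\nu)}{2\sqrt\nu}+O(\epsilon^2),\qquad\mathbb E[(\zeta-z)^2\mid M]=O(\epsilon^2).$$

Since $\mathbb EM=\nu$, Taylor's formula gives $\mathbb E[\Phi(\zeta);\mathcal E]=\Phi(z)+O(\epsilon^2)$. In the second term we may replace $\phi(\zeta)/\sqrt M$ by $\phi(z)/\sqrt N$, at a cost $O(\epsilon N^{-1/2})$.

The bounded function $y\mapsto\operatorname{saw}((M+\kappa y)/2)$ has variation $O(\log N)$ on $|y-z|\le\sqrt{\log N}$. The $\mathcal N(z,1)$ mass outside this interval is $O(N^{-1/2})$. By (A.10), we may thus replace $-R$ inside the sawtooth by $\kappa(z+G)$, where $G$ is standard normal and independent of $M$. The cost is $O(\epsilon N^{-1/2}\log N)$.

The resulting sawtooth depends on $M$ only through its parity. Moreover,

$$\mathbb P(M\text{ even})=\tfrac12+\tfrac12(1-2/m)^n=\tfrac12+O(e^{-2\nu}),\qquad\operatorname{saw}(\tfrac y2)+\operatorname{saw}(\tfrac{y+1}2)=\operatorname{saw}(y).$$

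Therefore

$$\mathbb P(S\le0)=\Phi(z)+N^{-1/2}\phi(z)\,\mathbb E\operatorname{saw}(\kappa(z+G))+O(N^{-4/5}).$$

The Fourier series $\sum_j\sin(2\pi jy)/(\pi j)$ of the sawtooth converges boundedly, so the expectation equals $\Theta(\kappa,z)$. With (A.9), this proves (4.1).

It remains to show that $\max_{0\le z\le1}|\Theta(\kappa,z)|\ge ce^{-2\pi^2\kappa^2}$. For $\kappa\ge1$, the interval $[0,1]$ contains a full period, and the first Fourier coefficient gives the bound. For $0<\kappa\le1$, the maximum is continuous in $\kappa$, and it is positive because $\Theta(\kappa,\cdot)$ is a nonzero analytic function. It stays away from zero as $\kappa\to0$, since $\Theta(\kappa,1)\to\Phi(1)-1/2$.

Finally, $\kappa^2\le(\log N)/80$ implies $e^{-2\pi^2\kappa^2}\ge N^{-1/4}$. At a maximizing $z$, the main term in (4.1) then dominates the remainder. □

### A.6. Proof of Theorem 5.1

We linearize the square root, as is usual for self-normalized sums [23]. We may assume that $N$ is large and $|\beta|\le1$. Write $V=V(\theta_x)$ and $\bar V=\mathbb EV\asymp N$, and put

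$$\varepsilon_N=N^{-1}+N^{-1/2}e^{-c(m\wedge\kappa^2)}.$$

Let $z$ be fixed, of either sign, and define

$$a=\frac z{2\sqrt{\bar V}},\qquad T=S-aV,\qquad L=\frac T{\sqrt{\bar V}}-\frac z2,\qquad\Xi=\frac{V-\bar V}{\sqrt{\bar V}}.$$

Then $T=2\sum_iw(X_i)Z_i'$ with $Z_i'=(Z_i-aw(X_i)Z_i^2)/2$. For $|a|\le1/2$, the $Z_i'$ are bounded by $1$ and satisfy H3 with $b/4$. So Section A.1 applies to $T$.

Put $\gamma=n\mathbb E\xi_1^3/\bar V^{3/2}=O(N^{-1/2})$. The variable $L$ has mean $\beta-z$, variance $1-z\gamma+O(1/N)$ and third cumulant $\gamma+O(1/N)$. Proposition 3.1 with $p=2$ gives

$$\mathbb P(L\le0)=\Phi(z)+\phi(z)\{\gamma(2z^2+1)/6-\beta\}+O(\varepsilon_N+\beta^2).\tag{A.11}$$

Next,

$$\Big|\frac{S-z\sqrt V}{\sqrt{\bar V}}-L\Big|=\frac{|z|(\sqrt V-\sqrt{\bar V})^2}{2\bar V}\le\frac{C\,\Xi^2}N.$$

Hence both $\mathbb P(S\le z\sqrt V)$ and $\mathbb P(S<z\sqrt V)$ differ from $\mathbb P(L\le0)$ by at most

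$$\mathbb P(|L|\le C\Xi^2/N)\le\sum_{j\ge1}e^{1-j}\sum_\pm\mathbb E\big[e^{\pm\Xi};\ |L|\le Cj^2/N\big].$$

We have $\mathbb Ee^{\pm\Xi}\le\exp(n\mathbb E\xi_1^4/\bar V)\le e$. Tilting by $e^{\pm\Xi}$ preserves independence and changes the law of each pair by a factor bounded above and below. Proposition 3.1 with $p=2$, applied under the tilted law, bounds each expectation by $C(j^2/N+\varepsilon_N)$. The whole sum is therefore $O(\varepsilon_N)$.

The correction in (A.11) is even in $z$, so it cancels in $\mathbb P(S\le z\sqrt V)-\mathbb P(S<-z\sqrt V)$. This proves the coverage bound.

Under H5, assumptions H2 and H3 were verified in Section A.3. Formulas (A.7) and (A.8) with $\tau=0$ give $\beta=-y_0=O(\sqrt N/m)$. At an interior point, $\kappa^2=N\asymp nm^{-d/2}$ for large $m$. The choice $m\asymp n^{2/(d+2)}$ gives $N\asymp m$, and the stated rate follows. □
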